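\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SP}{\mathit{SP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\newcommand{\Trace}{\mathrm{Trace}}

\title{Distance-based Learning of Hypergraphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orderly hypertrees can be learned with a number of shortest-path queries per
vertex that is logarithmic in the number of edges. We ask whether this depends on
acyclicity, and show that it does not. Consider a connected orderly hypergraph,
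other than a hyperstar, with $n$ vertices, $m$ edges, and maximum degree $D$ after
equivalent vertices are merged. Apart from an additive term independent of $n$,
the query complexity is $\Theta(nD\log_D m)$ for girth at least five, and
$\Theta(nD^2+nD\log_D m)$ for girth at least four. For girth three, learning is
impossible.

Cycles do have a price, which we determine in terms of the maximum degree $\delta$
of the skeleton graph. The cost per vertex rises from $\Theta(\delta\log_\delta m)$
for hypertrees to $\Theta(\delta^2\log_\delta m)$, even when the girth is
logarithmic. If every edge has a private vertex, the hypertree bound holds again,
already for girth four. Our algorithms are deterministic, and our lower bounds hold
for randomized learners.
\end{abstract}

\section{Introduction}

A shortest-path query ($\SP$-query) names two vertices of an unknown graph or
hypergraph and is answered with their distance. Reconstruction from such queries
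has its origins in the study of evolutionary trees \citep{Hein,KZZ}. For
conventional trees with $n$ vertices and degree $\Delta$, \citet{BG} showed that
$\Theta(n\Delta\log_\Delta n)$ queries are necessary and sufficient. They also
obtained an $O(n\log n)$ bound for bounded-degree graphs without long induced
cycles. For arbitrary connected graphs of bounded degree, \citet{KMZ} gave a
randomized algorithm using $\tilde O(n^{3/2})$ queries, which \citet{BuGa} recently
improved to $n^{4/3+o(1)}$. These results say little about a hypergraph with many
vertices and few edges, in which vertices can have very many neighbors.

The study of hypergraphs in this model was begun by \citet{FMMZ}, who showed that
even two intersecting edges can require $\Omega(n^2)$ queries. \citet{FKKMMZ} then
singled out the \emph{orderly} hypergraphs, in which no edge splits the
intersection of two others. They proved that orderly hypertrees of diameter at
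least three have query complexity $\Theta(n\Delta\log_\Delta m)$, where $m$ is the
number of edges and each edge meets at most $\Delta$ others. They also showed that
orderliness cannot be dropped, as $\gamma$-acyclic hypertrees require $\Omega(n^2)$
queries.

In this paper we ask whether the other hypothesis, acyclicity, can be dropped. The
algorithm of \citet{FKKMMZ} uses it throughout, since it relies on paths being
unique. As far as we know, the only earlier bound for orderly hypergraphs with
cycles is their $O(nm)$ bound, which assumes that every edge has a private vertex
(and needs only adjacency information).

We show that a logarithmic cost per vertex survives as soon as cycles of length
three are excluded, and that these cycles make learning impossible. In the
terminology of database theory \citep{Fagin}, $\alpha$-acyclicity combines
conformality with the absence of long induced cycles. For orderly hypergraphs,
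conformality alone turns out to be enough. More precisely, call two vertices
equivalent if they lie in the same edges, and let $D$ be the maximum number of
neighbors of a vertex after equivalent vertices are merged. Let $\delta$ be the
maximum degree of the skeleton, which is the incidence graph of the merged
hypergraph. Excluding hyperstars, we learn connected orderly hypergraphs of girth
at least five with
\[
O(nD\log_D m+\delta^2m^2)
\]
queries, and those of girth four with $O(nD^2)$ more (Theorem~\ref{thm:upper}).
Both of the terms that depend on $n$ are optimal (Theorem~\ref{thm:lower}). For
bounded $\delta$ and $n\ge m^2$, the complexity is therefore $\Theta(n\log m)$,
just as for hypertrees.

A finer comparison shows what cycles do cost. The analysis of \citet{FKKMMZ} is
carried out in the skeleton, and gives $O(n\delta\log_\delta m)$ for hypertrees,
whereas $D$ can be nearly $\delta^2$. We prove that this loss is unavoidable:
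$\Omega(n\delta^2\log_\delta m)$ queries are needed even if the girth is of order
$\log_\delta m$ (Theorem~\ref{thm:price}). The loss disappears if every edge has a
private vertex. Conformal orderly hypergraphs of this kind can be learned with
$O(n\delta\log_\delta m+\delta^2m^2)$ queries (Theorem~\ref{thm:private}). For
them, the earlier cost of $O(m)$ per vertex drops to the hypertree cost
$O(\Delta\log_\Delta m)$.

Like the tree algorithm of \citet{BG}, our algorithm processes the vertices in order
of distance from a root and searches for a parent of each. The search is an
instance of searching a directed acyclic graph by reachability tests
\citep{TLL,LMNT}; such tests were used to learn spanning trees by \citet{AG}. The
main difficulty lies elsewhere. A cycle may be closed by an edge of size two whose
endpoints are hidden inside two very large edges, and we cannot afford $n$ queries
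for each such edge. We examine a large edge only when the distances among a small
set of representatives call for it, and we charge each examination to a
representative discovered nearby.

\section{Preliminaries}

A hypergraph $H=(V,E)$ has $n$ vertices and $m$ edges, each edge being a set of at
least two vertices. Two distinct vertices are \emph{adjacent}, or \emph{neighbors},
if some edge contains both, and $d(u,v)$ denotes the resulting graph distance. As
in \citet{FKKMMZ}, all hypergraphs are connected, and no edge contains another. A
vertex is \emph{private} if it lies in exactly one edge, and \emph{shared}
otherwise. A \emph{hyperstar} is a hypergraph in which some vertex lies in every
edge. Hyperstars have diameter at most two.

A learner for a family of hypergraphs is given $V$, adaptively asks $\SP$-queries
$d(u,v)$ about a target from the family, and must output $E$. Our algorithms are
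deterministic and know no numerical parameter of the target other than $n$. Our
lower bounds concern the worst-case number of queries of any randomized learner
that identifies each target with probability at least $1/2$.

Two vertices are \emph{equivalent} if they lie in the same edges, and a
\emph{class} is an equivalence class of vertices. Equivalent vertices are at the
same distance from any third vertex.

\begin{definition}[\citealp{FKKMMZ}]
A hypergraph is \emph{orderly} if the intersection of any two distinct edges is
either empty or a single class. Its \emph{skeleton} is the bipartite graph that
joins each edge to the classes it contains.
\end{definition}

The orderly hypertrees are the orderly hypergraphs whose skeleton is a tree. We use
three notions of degree:
\begin{itemize}
\item the \emph{edge degree} $\Delta$ is the maximum number of other edges that an
edge meets;
\item the \emph{skeleton degree} $\delta$ is the maximum degree of the skeleton;
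\item the \emph{class degree} $D$ is the maximum number of other classes with which
a class shares an edge.
\end{itemize}

\begin{remark}\label{rem:parameters}
Let $H$ be orderly and not a hyperstar. Every edge contains at least two classes,
since otherwise it would be contained in any edge that it meets. It follows that
all three degrees are at least two, that $\delta\le\min\{m,\Delta+1\}$, and that
$\delta-1\le D\le\delta(\delta-1)$. There are at most $\delta m\le m^2$ classes.
\end{remark}

\section{Cycles in Orderly Hypergraphs}

\begin{definition}
A \emph{cycle of length $k$} in an orderly hypergraph is a cycle of length $2k$ in
its skeleton. The \emph{girth} is the minimum length of a cycle, or $\infty$ if
there is none. We write $\cH_g$ for the family of orderly hypergraphs of girth at
least $g$ that are not hyperstars.
\end{definition}

Hyperstars are excluded because they require $\Omega(n^2)$ queries \citep{FMMZ}.
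Orderliness rules out cycles of length two, so the families
$\cH_3\supset\cH_4\supset\cdots$ interpolate between orderly hypergraphs and
orderly hypertrees.

\begin{remark}\label{rem:three}
The family $\cH_3$ cannot be learned with any number of queries. Take the edges
$\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$, and add either the edge $\{a,b,c\}$ or the
three edges $\{a,b\}$, $\{b,c\}$, $\{a,c\}$. The two hypergraphs have the same
distances.
\end{remark}

The girth enters our algorithms only through the following local facts.

\begin{lemma}\label{lem:local}
Let $H$ be orderly.
\begin{enumerate}
\item[(a)] Two inequivalent vertices lie in at most one common edge.
\item[(b)] If the girth is at least four and $z\notin e$, then all neighbors of $z$
in the edge $e$ are equivalent. Hence $e$ consists of the vertices within distance
one of both members of any inequivalent pair in $e$.
\item[(c)] If the girth is at least five and $d(x,z)=2$, then all common neighbors
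of $x$ and $z$ are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates the definition. For (b), suppose that edges $f,f'$ join $z$ to
inequivalent vertices $w,w'\in e$. Both differ from $e$, and $f\ne f'$ by (a). Thus
$e,f,f'$ form a cycle of length three.

For (c), let $w,w'$ be inequivalent common neighbors, and choose edges
$e_1\ni x,w$ and $e_2\ni w,z$ and $e_3\ni z,w'$ and $e_4\ni w',x$. No edge contains
both $x$ and $z$. So the four vertices are pairwise inequivalent, and $e_1,e_4$
differ from $e_2,e_3$. By (b), $e_1\ne e_4$ and $e_2\ne e_3$. This gives a cycle of
length four.
\end{proof}

A hypergraph is \emph{conformal} if every set of pairwise adjacent vertices is
contained in an edge.

\begin{claim}
An orderly hypergraph is conformal if and only if its girth is at least four.
\end{claim}

\begin{proof}
The three classes on a cycle of length three are pairwise adjacent. By
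Lemma~\ref{lem:local}(a), an edge containing all of them would coincide with each
of the three edges of the cycle, which is impossible. Conversely, let the girth be
at least four. A set of pairwise adjacent vertices either lies within a class or
has two inequivalent members. In the second case the edge through these two
contains the whole set, by Lemma~\ref{lem:local}(b).
\end{proof}

\section{Learning Conformal Orderly Hypergraphs With $\SP$-Queries}\label{sec:main}

We describe the algorithms for $\cH_4$ and $\cH_5$ together, as they differ in only
two places. Phase~1 finds one edge through each vertex. Phase~2 finds all remaining
edges and incidences.

\subsection{Landmarks, Homes and Sweeps}

\paragraph{The Root.}
Query an arbitrary vertex $a$ against all others. Some $a'$ has $d(a,a')=2$, since
otherwise $a$ would lie in every edge by Lemma~\ref{lem:local}(b). Query $a'$
against all vertices, choose a common neighbor $r$ of $a$ and $a'$, and query $r$
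against all vertices. The vertex $r$ is shared, and is equivalent to neither $a$
nor $a'$. By Lemma~\ref{lem:local}(b) we now know the edge through $a,r$ and the
edge through $r,a'$. Their intersection is the class of $r$. We remove the other
members of this class, which changes no remaining distance, and restore them in the
output.

The \emph{level} of a vertex $v$ is $\ell(v)=d(r,v)$. A \emph{parent} of $v$ is a
neighbor on level $\ell(v)-1$. Since $r$ is now alone in its class, equivalent
vertices have the same level and the same parents. An \emph{ancestor} of $v$ is a
vertex $x$ reached from $v$ by passing to a parent zero or more times. This holds
exactly when $\ell(x)+d(x,v)=\ell(v)$, so it can be tested with one query.

\paragraph{Landmarks.}
The learner maintains a growing set of pairwise inequivalent vertices called
\emph{landmarks}, initially $\{r\}$. A vertex is \emph{represented} if its class
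contains a landmark. To \emph{promote} an unrepresented vertex is to query it
against all landmarks and then make it a landmark. An edge is \emph{visible} if it
contains two landmarks. By Lemma~\ref{lem:local}(b), the distances among the
landmarks tell the learner what the visible edges are and which landmarks each
contains.

\paragraph{Homes.}
Phase~1 assigns to each vertex $v\ne r$ a \emph{home}, which is a visible edge
containing $v$ and a landmark parent of $v$. The vertices with home $e$ are the
\emph{residents} of $e$. A home $e$ meets exactly two levels, say $\ell(e)-1$ and
$\ell(e)$, and its residents are on level $\ell(e)$. We call $\ell(e)$ the level
of $e$. When $e$ first becomes a home, we fix a landmark $p(e)\in e$ on level
$\ell(e)-1$, the \emph{probe} of $e$.

To \emph{scan $e$ from $z$}, where $z\notin e$, is to query $z$ against all
residents of $e$. A home is scanned only after every vertex on its level has
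received a home. Since each vertex has at most one home, scanning every home at
most $k$ times costs at most $kn$ queries. The analysis therefore comes down to
bounding the number of scans of a single home.

\paragraph{Sweeps.}
Let $z$ be a vertex and $F$ a set of homes not containing $z$. The procedure
$\Sweep(z,F)$ queries $z$ against all landmarks and probes. It then considers each
$e\in F$ in turn, and scans $e$ from $z$ if, at that moment,
\begin{itemize}
\item[(S1)] $d(z,p(e))\le2$,
\item[(S2)] no landmark in $e$ is adjacent to $z$, and
\item[(S3)] (for $\cH_5$ only) no landmark is a common neighbor of $z$ and $p(e)$.
\end{itemize}
If the scan finds neighbors of $z$, one of them is promoted. By (S2), it is
unrepresented.

\begin{lemma}\label{lem:sweep}
After $\Sweep(z,F)$, every neighbor of $z$ whose home is in $F$ is represented.
\end{lemma}

\begin{proof}
Let $w$ be such a neighbor, with home $e$. Then (S1) holds, as $w,p(e)\in e$. If
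(S2) fails, or if $e$ is scanned, then $e$ ends up containing a landmark adjacent
to $z$. This landmark is equivalent to $w$ by Lemma~\ref{lem:local}(b). In the
remaining case (S2) holds and (S3) fails. Then $d(z,p(e))=2$, since $p(e)$ is a
landmark in $e$. Both $w$ and some landmark are common neighbors of $z$ and $p(e)$,
so they are equivalent by Lemma~\ref{lem:local}(c).
\end{proof}

\subsection{Phase 1: while some vertex has no home}

We locate parents with the following lemma. For exact tests and a single target,
this bound is due to \citet{LMNT}. We need a slightly more general form, and prove
it with the largest-first rule that \citet{BG} use for trees.

\begin{lemma}\label{lem:search}
Let $G$ be a known directed acyclic graph with $N$ nodes and out-degree at most
$b$, where $b\ge2$. Let $Y$ be an unknown set of nodes that contains a given start
node and all in-neighbors of its own members. Suppose that each node either passes
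or fails a test, and that all nodes of $Y$ pass. Then $O(b+b\log_bN)$ tests suffice
to find a node that passes and has no out-neighbor in $Y$.
\end{lemma}

\begin{proof}
Whenever a node fails, delete it and all nodes reachable from it. No node of $Y$ is
ever deleted. The \emph{weight} of a node is the number of undeleted nodes
reachable from it, including itself. We maintain an undeleted node $x$ that passes,
initially the start node.

In each round, let $W$ be the weight of $x$. Starting at $x$, follow arcs to nodes
of weight greater than $W/2$ for as long as possible, and test the node $y$ so
reached. If $y$ fails, the weight of $x$ has been halved and the round ends.
Otherwise, repeatedly test an undeleted out-neighbor of $y$ of largest current
weight. If none remains, return $y$. If the $j$th of these tests is the first to
pass, the tested node becomes $x$ and the round ends. Its weight is at most $W/2$
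by the choice of $y$. It is also at most $W/j$, since each of the $j-1$ failures
deleted at least that many nodes.

So each round but the last uses $j+1$ tests, for some $0\le j\le b$, and divides
the weight by at least $\max\{2,j\}$. Since $(j+1)/\log\max\{2,j\}=O(b/\log b)$,
these rounds use $O(b\log_bN)$ tests in total. The last round uses at most $b+1$.
\end{proof}

The procedure $\Trace(z)$ runs $\Sweep(z,F)$, where $F$ is the set of homes of
level $\ell(z)-1$. When the sweep is over, it calls $\Trace$ on each vertex that
the sweep promoted. By Lemma~\ref{lem:sweep}, the sweep leaves all parents of $z$
represented. In Phase~1 we call $\Trace$ on every new landmark. Outside these
calls, we thus have the invariant
\begin{equation}\label{eq:invariant}
\text{every ancestor of a represented vertex is represented.}
\end{equation}
The vertices $v\ne r$ are processed in order of level, each in two steps.

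\paragraph{Finding a Parent.}
Apply Lemma~\ref{lem:search} to the graph on the landmarks of level less than
$\ell(v)$, with an arc from $x$ to $y$ if $x$ is a parent of $y$. Its out-degree is
at most $D$. The start node is $r$, the set $Y$ consists of the nodes that are
ancestors of $v$, and the test for membership in $Y$ is exact. The search
\emph{succeeds} if it returns a parent of $v$. If it does not, call $\Trace(v)$ and
search again.

A search succeeds whenever all parents of $v$ are represented. Indeed, suppose it
returns an ancestor $x$ with $\ell(x)<\ell(v)-1$. The next vertex on a shortest
path from $x$ to $v$ is an ancestor of a parent of $v$. By \eqref{eq:invariant} its
class contains a landmark, and this landmark is an out-neighbor of $x$ in $Y$, a
contradiction. Hence the second search succeeds, and at most one search fails for
each class.

\paragraph{Assigning a Home.}
Let $x$ be the landmark parent just found. For each visible edge through $x$, query
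$v$ against another landmark in that edge. If they are adjacent, the edge contains
$v$ by Lemma~\ref{lem:local}(b), and it becomes the home of $v$. If this never
happens, the edge through $x$ and $v$ is not visible, so $v$ is unrepresented. We
then promote $v$, make the newly visible edge its home, and call $\Trace(v)$.

\subsection{Phase 2: every vertex other than the root has a home}

From now on the homes are fixed and $\Trace$ is no longer used. Every landmark,
including $r$, lies in at least one home. Call a landmark \emph{confirmed} if it
lies in two visible edges. Call a vertex \emph{settled} if its class contains a
confirmed landmark.

The learner keeps track of the settled vertices as follows. For each confirmed
landmark $y$ and each home $e\ni y$, it chooses a landmark $z\ne y$ in another
visible edge through $y$, and scans $e$ from $z$. By Lemma~\ref{lem:local}(a) and
(b), we have $z\notin e$, and the residents adjacent to $z$ are exactly those
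equivalent to $y$. We call this a \emph{settling scan}. It is done once for each
pair $(e,y)$, as soon as $y$ is confirmed.

The learner repeatedly applies the first applicable rule in the following list.
Initially no landmark is \emph{explored}.
\begin{itemize}
\item[(R1)] Suppose that $z$ is an explored landmark, $t$ is a landmark with
$d(z,t)\ge2$, and no landmark adjacent to $z$ is closer to $t$ than $z$ is. Scan
the home containing $z$ from $t$, and promote a resident that is closer to $t$ than
$z$ is.
\item[(R2)] Suppose that an unexplored landmark $z$ lies in exactly one home. Run
$\Sweep(z,F)$, where $F$ consists of all other homes, and declare $z$ explored.
\item[(R3)] Suppose that a home has an unsettled resident, and all landmarks in
that home are confirmed. Promote the resident.
\end{itemize}
Rule (R1) can always be carried out. By its hypothesis, every neighbor of $z$ that
is closer to $t$ is unrepresented. Such a neighbor exists, and since $z$ is
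explored, Lemma~\ref{lem:sweep} shows that it is a resident of the one home
containing $z$. The vertex promoted by (R3) is also unrepresented, since an
equivalent landmark would lie in its home and so be confirmed.

Each application promotes a vertex or explores a landmark. We therefore reach a
\emph{stable} state, in which none of (R1)--(R3) applies. For $\cH_5$ the algorithm
stops here.

\paragraph{An Additional Step for Girth Four.}
We show below that in a stable state the unconfirmed landmarks are exactly the
private ones. For $\cH_4$, the learner does the following once, in the first stable
state. It considers each ordered pair of private landmarks $c\in e$ and $c'\in e'$
such that $d(c,c')=3$ and $e'$ contains at least as many landmarks as $e$. It scans
$e$ from $c'$, and \emph{marks} the residents at distance two from $c'$. Marked
vertices are shared, as they are not equivalent to $c$. The learner then resumes,
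with one more rule at the end of the list, until no rule applies.
\begin{itemize}
\item[(R4)] Promote a marked vertex that is not settled.
\end{itemize}

\subsection{Correctness and Query Complexity}

Call a vertex \emph{hidden} if it is shared and unrepresented.

\begin{lemma}\label{lem:stable}
In a stable state the following hold.
\begin{enumerate}
\item[(i)] Every unconfirmed landmark is private. Hence every unsettled shared
vertex is hidden.
\item[(ii)] Every hidden vertex $u$ has a hidden neighbor $u'$ such that their
homes $e,e'$ are disjoint and contain private landmarks $c,c'$, respectively.
Moreover, $d(c,c')=3$ and $d(u,c')=d(u',c)=2$.
\item[(iii)] If $c\in e$ and $c'\in e'$ are private landmarks at distance three,
then some landmark in $e$ is adjacent to a vertex of $e'$.
\end{enumerate}
\end{lemma}

\begin{proof}
An unconfirmed landmark lies in exactly one home, so it is explored. In particular,
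all private landmarks are explored.

(i) Let $z$ be an unconfirmed landmark in the home $e$. Suppose that $z$ lies in
another edge $f$, and choose $w\in f$ inequivalent to $z$. Then $w\notin e$ by
Lemma~\ref{lem:local}(a). So $w$ is represented, either because $w=r$ or by
Lemma~\ref{lem:sweep}. Thus $f$ is visible and $z$ is confirmed, a contradiction.

(ii) A hidden vertex is unsettled. Since (R3) does not apply, its home contains an
unconfirmed landmark, which is private by (i). Let $c$ be such a landmark in the
home $e$ of $u$, and let $f\ne e$ be another edge through $u$.

Suppose that $f$ contains a landmark $t$. As $t$ is not equivalent to $u$, we have
$t\notin e$, so $d(c,t)=2$. Since (R1) does not apply, some landmark in $e$ is
adjacent to $t$. By Lemma~\ref{lem:local}(b) it is equivalent to $u$, a
contradiction. So $f$ contains no landmark. Then $f$ is not a home, and every
vertex of $f$ is hidden.

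Choose $u'\in f$ inequivalent to $u$. Let $e'$ be its home, and $c'$ a private
landmark in $e'$. By Lemma~\ref{lem:local}(a), $u'\notin e$ and $u\notin e'$. A
vertex of $e\cap e'$ would be a neighbor of $u'$ in $e$, hence equivalent to $u$,
which would put $u$ in $e'$. So $e$ and $e'$ are disjoint. It follows that
$d(c,c')\ge3$, and $c,u,u',c'$ is a shortest path.

(iii) Since (R1) does not apply, some landmark adjacent to $c$ is at distance two
from $c'$. All neighbors of $c$ lie in $e$, and all neighbors of $c'$ lie in $e'$.
\end{proof}

Rule (R4) is applied only in stable states, so by (i) it promotes only
unrepresented vertices.

\begin{lemma}\label{lem:correct}
When the algorithm stops, no vertex is hidden, and the learner knows $H$.
\end{lemma}

\begin{proof}
Suppose that $u$ is hidden, and take $u',e,e',c,c'$ from
Lemma~\ref{lem:stable}(ii).

For $\cH_5$, Lemma~\ref{lem:stable}(iii) gives a landmark $y\in e$ with a neighbor
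$y'\in e'$. As $y$ is not equivalent to $u$, it is not adjacent to $u'$, by
Lemma~\ref{lem:local}(b). So $d(y,u')=2$, and both $u$ and $y'$ are common
neighbors of $y$ and $u'$. They lie in the disjoint edges $e$ and $e'$, and so are
inequivalent. This contradicts Lemma~\ref{lem:local}(c).

For $\cH_4$, both $u$ and $u'$ were already hidden in the first stable state. At
that time their homes contained private landmarks. These were $c$ and $c'$, since
an edge contains at most one private landmark. Hence $u$ or $u'$ was marked, and
(R4) still applies, a contradiction.

By Lemma~\ref{lem:stable}(i), all unsettled vertices are now private. Every edge is
visible, since it either is the home of a private vertex or contains two classes of
shared vertices. Each edge consists of its unsettled residents together with the
classes of its confirmed landmarks, all of which the learner knows.
\end{proof}

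\begin{lemma}\label{lem:scans}
Each home is scanned $O(D)$ times for $\cH_5$, and $O(D^2)$ times for $\cH_4$.
\end{lemma}

\begin{proof}
Fix a home $e$. It undergoes at most $\delta$ settling scans. Rule (R1) scans it at
most $\delta$ times, since each such scan adds a landmark to $e$.

Consider $\cH_5$, and a sweep that scans $e$ from $z$. By (S1)--(S3), the vertices
$z$ and $p(e)$ are at distance two, and no landmark is a common neighbor. We claim
that some landmark is a common neighbor before the next sweep starts or the
algorithm stops. In Phase~1, $p(e)$ is on level $\ell(z)-2$. So any common neighbor
is a parent of $z$, and is represented when the sweep ends. In Phase~2, the claim
holds because (R1), with $t=p(e)$, takes priority over (R2). Thus each such scan is
charged to a different landmark adjacent to $p(e)$, whether or not the scan itself
found anything. There are at most $D$ such landmarks.

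Consider $\cH_4$. Each class supplies the vertex $z$ for at most three sweeps: one
after a failed search, one after a promotion in Phase~1, and one in (R2). At most
$1+D+D^2$ classes are within distance two of $p(e)$. So by (S1), sweeps scan $e$
only $O(D^2)$ times.

It remains to count the marking scans. Let $e$ contain $k\ge2$ landmarks in the
first stable state. If $e$ is scanned from the private landmark of $e'$, then $e'$
contains at least $k$ classes. By Lemma~\ref{lem:stable}(iii), one of them lies
outside $e$ and is adjacent to a landmark in $e$. There are at most $kD$ such
classes. By Lemma~\ref{lem:local}(a), each lies in at most $D/(k-1)$ edges having
$k$ or more classes. Hence there are at most $kD^2/(k-1)\le2D^2$ marking scans
of $e$.
\end{proof}

We now count the queries made outside scans. Choosing the root takes at most $3n$.
By Lemma~\ref{lem:search} and Remark~\ref{rem:parameters}, each vertex needs
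$O(D\log_Dm)$ queries for its successful search, and at most $\delta$ for its home.
Finally, there are $O(\delta m)$ failed searches, promotions and sweeps. Apart from
its scans, each of these queries a single vertex against at most $\delta m$
landmarks. Together with Lemmas~\ref{lem:correct} and~\ref{lem:scans}, this proves
our main result.

\begin{theorem}\label{thm:upper}
The family $\cH_5$ can be learned with $O(nD\log_Dm+\delta^2m^2)$ $\SP$-queries.
The family $\cH_4$ of all conformal orderly hypergraphs other than hyperstars can be
learned with $O(nD^2+nD\log_Dm+\delta^2m^2)$ $\SP$-queries. Both algorithms are
deterministic and need no knowledge of $m$, $D$ or $\delta$.
\end{theorem}

\subsection{Asymptotic Optimality}\label{sec:lower}

Lower bounds for trees rest on the difficulty of determining to which leaf of a
complete tree each of many vertices is attached. \citet{KZZ} and \citet{FKKMMZ}
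treat deterministic learners by adversary arguments, and \citet{BG} treat
randomized learners for conventional trees. We need a randomized bound for an
arbitrary number of attached vertices, and obtain it by counting.

\begin{lemma}\label{lem:prefix}
Let $N$ words be drawn independently and uniformly from $\{1,\dots,b\}^h$, where
$b\ge2$ and $Nh\ge2$. A \emph{prefix query} returns the length of the longest
common prefix of an unknown word and either another unknown word or a specified
word. An algorithm that finds all $N$ words with probability at least $1/2$ needs
$\Omega(Nbh)$ prefix queries.
\end{lemma}

\begin{proof}
By averaging, we may assume that the algorithm is deterministic and makes exactly
$Q$ queries. Regard the $K=Nh$ unknown letters as variables. A query compares two
words from left to right until the first mismatch. Call a match \emph{fresh} if it
does not follow by transitivity from earlier matches. A fresh match merges two
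groups of variables and constants known to be equal. Distinct constants are never
merged, so there are at most $K$ fresh matches in total.

Given the earlier answers, the answer to a query is determined by its number of
fresh matches. Hence the output is determined by a sequence of $Q$ non-negative
integers with sum at most $K$. For any $0<x<1$, the number of such sequences is at
most
\[
\sum_{y_1,\dots,y_Q\ge0}x^{y_1+\dots+y_Q-K}=x^{-K}(1-x)^{-Q}.
\]
This must be at least $b^K/2$. Take $x=3/(2b)\le3/4$, so that
$-\ln(1-x)\le4x=6/b$. Then $Q\ge\frac b6\,(K\ln\frac32-\ln2)=\Omega(bK)$.
\end{proof}

In the next two constructions, $b\ge2$, $m\ge b^3$ and $n\ge5m$.

\paragraph{A Family of Hypertrees.}
Take the complete $b$-ary tree of depth $h=\lfloor\log_bm\rfloor-1\ge2$, and add a
private vertex to each edge. This uses at most $m$ edges and $2m+1$ vertices. Put
each of the remaining $N\ge n/2$ vertices into one of the $b^h$ leaf edges, thereby
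giving it a word in $\{1,\dots,b\}^h$. Give each tree node its usual word, and each
added private vertex the word of the lower end of its edge. Every $\SP$-query can
then be answered with at most one prefix query. By Lemma~\ref{lem:prefix}, this
family requires $\Omega(nb\log_bm)$ queries. Its members have skeleton degree $b+1$
and class degree at most $2b+2$.

\paragraph{A Family of Girth Four.}
Take the complete bipartite graph $K_{b,b}$. Attach to each of its vertices $y$ a
total of $b$ pendant edges of the form $\{y\}\cup P$. The $2b^2$ sets $P$ partition
the remaining vertices, and have sizes $s$ or $s+1$, where $s\ge2$ and
$s=\Theta(n/b^2)$. Call this hypergraph $H_0$. Let $P$ and $P'$ be sets attached at
a left vertex $y$ and a right vertex $y'$. For $u\in P$ and $u'\in P'$, let
$H_{uu'}$ be $H_0$ with the added edge $\{u,u'\}$. This gives at least $b^4s^2$
targets in $\cH_4$, each with $3b^2+1$ edges and class degree $2b+1$.

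Let $d_0$ denote distance in $H_0$. The difference $d_0(a,u)-d_0(a,y)$ is $-1$ for
$a=u$, is $0$ for the other $a\in P$, and is $1$ for $a\notin P$. The same holds
for $u',y',P'$. Also, $d_0(a,a')\le d_0(a,y)+1+d_0(y',a')$ for all $a,a'$. So the
new edge shortens only the distances from $u$ to $P'$ and from $u'$ to $P$.

Consequently, each query is answered as in $H_0$ for all but at most $2(s+1)$
targets. A deterministic learner making $Q$ queries is therefore correct on at most
$2(s+1)Q+1$ targets. To be correct on half of them, it needs
$Q=\Omega(b^4s)=\Omega(nb^2)$. By averaging, the same bound holds for randomized
learners.

Taking $b=\lfloor D/2\rfloor-1$ in both families gives the following.

\begin{theorem}\label{thm:lower}
Let $D\ge6$, $m\ge D^3$ and $n\ge5m$, and consider targets with $n$ vertices, at
most $m$ edges, and class degree at most $D$. Any randomized learner needs
$\Omega(nD\log_Dm)$ $\SP$-queries for $\cH_5$, and $\Omega(nD^2+nD\log_Dm)$
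$\SP$-queries for $\cH_4$.
\end{theorem}

In this range, both bounds of Theorem~\ref{thm:upper} are thus tight whenever
$n\ge\delta^2m^2$.

\section{The Price of Long Cycles}

Since $D<\delta^2$, Theorem~\ref{thm:upper} learns $\cH_5$ with
$O(\delta^2\log_\delta m)$ queries per vertex. Hypertrees need only
$O(\delta\log_\delta m)$, because a search can first choose among the $\delta$
edges through a vertex and then among the $\delta$ classes in that edge. One might
expect this to remain possible when the girth is large. We show that it does not,
by building a hypergraph of large girth with about $\delta^2$ exits, in which any
query tests only one exit.

We start with a covering of a projective plane. Its girth is bounded by the method
of \citet{Margulis}.

\begin{lemma}\label{lem:cover}
Let $q$ be a prime, $b=q^2+q$ and $g\ge5$. There is a hypergraph with $q^{O(g)}$
vertices and edges such that
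\begin{itemize}
\item its vertex--edge incidence graph is $(q+1)$-regular and has no cycle of
length at most $2g$, and
\item its vertices can be colored $0,\dots,b$ so that every vertex has a neighbor
of each color other than its own.
\end{itemize}
This hypergraph need not be connected.
\end{lemma}

\begin{proof}
Take the projective plane of order $q$, with points $0,\dots,b$. It has
$k=(b+1)(q+1)$ incident point--line pairs. The matrices
$A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a
free group \citep{Sanov}. Hence so do the $k$ matrices $A^jBA^{-j}$, for
$1\le j\le k$. Assign a different one of these, denoted $X_{i,L}$, to each incident
pair $(i,L)$.

These matrices and their inverses have absolute row sums at most $\nu=3(2k+1)^2$.
Choose a prime $\mu$ with $2\nu^{2g}<\mu\le4\nu^{2g}$. A non-empty reduced word of
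length at most $2g$ in the $X_{i,L}$ is a non-identity matrix with entries of
absolute value at most $\nu^{2g}$. So it is not the identity in
$\Gamma=\mathrm{SL}_2(\mathbb Z/\mu\mathbb Z)$. Note that
$|\Gamma|\le\mu^3=q^{O(g)}$.

The vertices are the pairs $(i,\gamma)$, where $i$ is a point and
$\gamma\in\Gamma$. The color of $(i,\gamma)$ is $i$. For each line $L$ and each
$\gamma\in\Gamma$ there is an edge $\{(i,\gamma X_{i,L}):i\in L\}$. A vertex of
color $i$ lies in exactly one edge for each line through $i$, so it has a neighbor
of every other color. Consecutive steps of a cycle in the incidence graph come from
different pairs $(i,L)$. The cycle therefore spells a reduced word equal to the
identity of $\Gamma$, and has length greater than $2g$.
\end{proof}

Given $\delta\ge4$, choose a prime $q$ with $(\delta-2)/2<q\le\delta-2$, and take
the hypergraph of Lemma~\ref{lem:cover}. For each color $i$, add a tree $T_i$, made
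of edges of size two, whose leaves are the vertices of color $i$. Each node of
$T_i$ has at most two children, and the last $g$ edges above each leaf form an
unbranched path. In all the trees, all leaves have the same depth
$\rho=\lceil\log_2|\Gamma|\rceil+g$. We call the result a \emph{gadget}, and the
root $t_i$ of $T_i$ its \emph{port} $i$.

The gadget has $\delta^{O(g)}$ vertices and edges. Its girth is at least $g$, since
a cycle that uses a tree edge contains a path between two leaves of that tree.
Every vertex lies in exactly one tree. If $z$ has depth $j$ in $T_i$, then
\begin{equation}\label{eq:gadget}
d(z,t_{i'})=(\rho-j)+1+\rho\qquad\text{for every }i'\ne i.
\end{equation}
Indeed, a path from $z$ to $t_{i'}$ must descend to a leaf of $T_i$, use at least
one non-tree edge, and ascend $T_{i'}$ from a leaf. One non-tree edge suffices,
since every leaf of $T_i$ has a neighbor of color $i'$.

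Now take a gadget $G_\sigma$ for each word $\sigma$ over $\{1,\dots,b\}$ of length
less than $h$. For $1\le i\le b$, identify port $i$ of $G_\sigma$ with port $0$ of
$G_{\sigma i}$ if $|\sigma i|<h$. If $|\sigma i|=h$, attach to that port a
\emph{leaf edge} containing one new vertex, whose word is $\sigma i$. Finally, put
each of $N$ further vertices into one of the leaf edges, thereby giving it an
unknown word in $\{1,\dots,b\}^h$. Any two edges share at most one vertex, and the
gadgets are joined at cut vertices. So the resulting hypergraph is in $\cH_g$, and
its skeleton degree is at most $q+2\le\delta$.

\begin{claim}
In this family, each $\SP$-query can be answered with at most one prefix query.
\end{claim}

\begin{proof}
Distances not involving the $N$ further vertices are fixed. Let $u$ be one of these
vertices, with word $a$, and let $z$ be another vertex. If $z$ lies in the tree
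$T_i$ of $G_\sigma$, give it the word $\sigma i$; for an identified port, either
choice will do. Let $\tau$ be the longest common prefix of the words of $z$ and
$u$, and let $\lambda=|\tau|$.

If $z$ lies in no gadget, then by \eqref{eq:gadget} $d(z,u)$ is $1$ when
$\lambda=h$, and $(2h-2\lambda-1)(2\rho+1)+2$ otherwise. So suppose that $z$ lies
in $T_i$ of $G_\sigma$. If $\tau=\sigma i$, then $d(z,u)$ is the depth of $z$ plus
$(h-\lambda)(2\rho+1)+1$. Otherwise, every path from $z$ to $u$ passes through port
$a_{\lambda+1}$ of $G_\tau$, which is at distance $(h-\lambda-1)(2\rho+1)+1$
from $u$. The vertex $z$ lies in another tree of $G_\tau$, or behind the port of
such a tree. By \eqref{eq:gadget}, its distance to port $a_{\lambda+1}$ does not
depend on the value of $a_{\lambda+1}$. In all cases $d(z,u)$ is determined by $z$
and $\lambda$.
\end{proof}

Apart from the $N$ further vertices, the construction has at most $b^h\delta^{cg}$
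vertices and at most that many edges, for an absolute constant $c\ge1$. Let
$m\ge\delta^{2cg}$ and $h=\lfloor\frac14\log_\delta m\rfloor$. Since
$b\le\delta^2$, we have $b^h\delta^{cg}\le m$. If $n\ge2m$, then $N\ge n/2$. As
$b=\Omega(\delta^2)$, Lemma~\ref{lem:prefix} gives the following.

\begin{theorem}\label{thm:price}
There is an absolute constant $C$ with the following property. Let $\delta\ge4$,
$g\ge5$, $m\ge\delta^{Cg}$ and $n\ge2m$. Any randomized learner for the members of
$\cH_g$ with $n$ vertices, at most $m$ edges, and skeleton degree at most $\delta$
needs $\Omega(n\delta^2\log_\delta m)$ $\SP$-queries. The implied constant does not
depend on $g$.
\end{theorem}

For large $n$, the optimal cost per vertex is therefore
$\Theta(\delta^2\log_\delta m)$ for every girth from five up to a constant multiple
of $\log_\delta m$.

\section{Learning Orderly Hypergraphs With Private Vertices}

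Let $\cP$ be the family of members of $\cH_4$ in which every edge has a private
vertex. We show that for $\cP$ both the extra factor $\delta$ and the term $nD^2$
disappear. The reason is that a private vertex $c\in e$ satisfies
\begin{equation}\label{eq:private}
d(z,c)=1+\min_{w\in e}d(z,w)=\max_{w\in e}d(z,w)\qquad\text{for all }z\notin e.
\end{equation}
A single query to $c$ thus measures the distance to the whole edge. The learner does
not know which vertices are private, so it works with candidates and replaces them
as they are refuted. We describe the changes to the algorithm of
Section~\ref{sec:main}.

\paragraph{Probes.}
Since $r$ is shared, every edge becomes the home of its private vertices. Once all
vertices of level $\ell(e)$ have homes, the probe $p(e)$ is now chosen to be a
\emph{resident} of $e$, not necessarily a landmark. We require that it has attained
the maximum distance in every scan of $e$ so far. By \eqref{eq:private}, the
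private vertices of $e$ always qualify. The probe is replaced only when a scan
disqualifies it. That scan also disqualifies all equivalent residents, so $p(e)$ is
replaced at most $\delta$ times.

Sweeps use only (S1) and (S2). Lemma~\ref{lem:sweep} remains valid, since without
(S3) its proof needs only $p(e)\in e$. Hence \eqref{eq:invariant} remains valid as
well.

\paragraph{Phase 1.}
To find a parent of $v$, apply Lemma~\ref{lem:search} to the graph whose nodes are
the landmarks \emph{and the homes} of level less than $\ell(v)$. A landmark
$x\in e$ has an arc to $e$ if $\ell(x)=\ell(e)-1$, and an arc from $e$ if
$\ell(x)=\ell(e)$. The out-degree is at most $\delta$. Let $Y$ consist of the
landmarks that are ancestors of $v$, and of the homes $e$ that contain an ancestor
of $v$ on level $\ell(e)$. This set contains $r$ and all in-neighbors of its
members. Landmarks are tested exactly, and a home $e$ passes if
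\[
d(p(e),v)\le\ell(v)-\ell(e)+1 .
\]
All members of $Y$ pass.

If the search returns a landmark $x$, then $x$ is a parent of $v$. Otherwise the
first edge on a shortest path from $x$ to $v$ would be an out-neighbor of $x$
in $Y$. In this case we assign a home to $v$ as before. If the search returns a
home $e$, we say that it \emph{fails at $e$}. We then scan $e$ from $v$, call
$\Trace(v)$, and search again.

\begin{lemma}\label{lem:privatescans}
In Phase~1, at most $2\delta$ searches fail at a given home $e$, and at most
$2\delta$ sweeps scan $e$.
\end{lemma}

\begin{proof}
We show that each of these events adds a landmark to $e$ or replaces $p(e)$.

Suppose that the search for $v$ fails at $e$. If $e\in Y$, then $e$ contains an
ancestor of $v$ on level $\ell(e)$. This ancestor is unrepresented, since $e$ has
no out-neighbor in $Y$, and it is represented after $\Trace(v)$. If $e\notin Y$,
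then every vertex of $e$ is at distance at least $\ell(v)-\ell(e)+1$ from $v$.
Since $e$ passed, \eqref{eq:private} shows that the private vertices of $e$ are
farther from $v$ than $p(e)$ is. So the scan disqualifies the probe.

Suppose that a sweep scans $e$ from $z$. If $e$ contains a neighbor of $z$, that
neighbor is a parent of $z$. It is unrepresented by (S2), and is represented when
the sweep ends. If $e$ contains no neighbor of $z$, its private vertices are at
distance at least three from $z$. By (S1), the scan disqualifies the probe.
\end{proof}

\paragraph{Phase 2.}
All edges are now visible, and the rules (R1)--(R4) are not needed. Query each
probe against all landmarks. By Lemma~\ref{lem:local}(b), this reveals the edges
containing it. If $p(e)$ lies in an edge $f\ne e$, scan $e$ from a landmark in
$f\setminus e$, which exists by Lemma~\ref{lem:local}(a). The probe is at distance
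one from this landmark, so it is disqualified. After at most $\delta$ such scans of
each edge, all probes are private.

Next, for each edge $f$ in turn, run $\Sweep(p(f),E\setminus\{f\})$. A shared vertex
other than $r$ lies in some edge $f$ that is not its home, and is adjacent to
$p(f)$. So by Lemma~\ref{lem:sweep}, all shared vertices end up represented. Their
landmarks are confirmed, since all edges are visible. After the settling scans, the
learner knows $H$, exactly as in Lemma~\ref{lem:correct}.

By (S1) and (S2), the sweep from $p(f)$ scans $e$ only if $K=e\cap f$ is a class
that has no landmark yet. If some vertex of $K$ has a home other than $f$, then $K$
acquires a landmark during this sweep. Otherwise $f$ is the home of every vertex
of $K$, which holds for at most one $f$. So each class in $e$ accounts for at most
two of these scans.

In total, each home is scanned $O(\delta)$ times. Each vertex needs
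$O(\delta\log_\delta m)$ queries for its successful search and its home. There are
$O(\delta m)$ failed searches, promotions, sweeps and probes, each costing
$O(\delta m)$ further queries. This proves the upper bound below. The lower bound
holds because the hypertrees of Section~\ref{sec:lower}, with $b=\delta-1$, belong
to $\cP$.

\begin{theorem}\label{thm:private}
The family $\cP$ can be learned deterministically with
$O(n\delta\log_\delta m+\delta^2m^2)$ $\SP$-queries, and hence with
$O(n\Delta\log_\Delta m+\Delta^2m^2)$ $\SP$-queries. For $\delta\ge3$,
$m\ge\delta^3$ and $n\ge5m$, any randomized learner needs
$\Omega(n\delta\log_\delta m)$ $\SP$-queries on the members of $\cP$ with $n$
vertices, at most $m$ edges, and skeleton degree at most $\delta$.
\end{theorem}

\section{Conclusions}

Efficient $\SP$-query learning of orderly hypergraphs requires only a local
condition. Cycles of length three prevent learning. Cycles of length four add
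$\Theta(D^2)$ queries per vertex. With only longer cycles, the cost per vertex is
$\Theta(D\log_Dm)$. In terms of the skeleton degree, this exceeds the cost for
hypertrees by a factor of order $\delta$ in the worst case, and private vertices
remove that factor.

We leave two questions open. First, our bounds are tight only when $n$ is large
enough to absorb the term $\delta^2m^2$. For $n=\Theta(m)$ they give nothing beyond
the trivial bound, and the problem then includes the reconstruction of
bounded-degree graphs of girth five. It would be interesting to replace this term by
the cost of graph reconstruction, for instance the $m^{4/3+o(1)}$ of \citet{BuGa}.
Second, the hypergraphs in Theorem~\ref{thm:price} have edge degree
$\Theta(\delta^2)$. They therefore do not rule out learning all of $\cH_5$ with
$O(\Delta\log_\Delta m)$ queries per vertex. We have proved this bound when every
edge has a private vertex. By Theorem~\ref{thm:upper}, it also holds when each
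vertex lies in a bounded number of edges, since then $D=O(\Delta)$.

\end{document}
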